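\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\EE}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\tilde O}
\newcommand{\xb}{\mathbf x}
\newcommand{\zb}{\mathbf z}
\newcommand{\vb}{\mathbf v}
\newcommand{\cb}{\mathbf c}
\newcommand{\ub}{\mathbf u}
\newcommand{\wb}{\mathbf w}
\newcommand{\hb}{\mathbf h}
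\newcommand{\Wb}{\mathbf W}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Rb}{\mathbf R}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bth}{\bm\theta}
\newcommand{\bTh}{\bm\Theta}
\newcommand{\bphi}{\bm\varphi}
\newcommand{\bDe}{\bm\Delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{\huge Mixture of Experts Without Early Stopping:\\ Dimension-Free Guarantees and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Deng, Wu, Gu and Li (2022) proved that gradient descent trains a top-1 Mixture-of-Experts (MoE) layer with nonlinear experts to solve a classification problem with $K$ clusters in dimension $d$. Their theorem needs $\Omega(d)$ examples and stops training before the loss has appreciably decreased. They suggested that a load balancing mechanism might make this early stop unnecessary. We prove that their algorithm, with no such mechanism, can run forever. With $\mathrm{poly}(K)$ examples, however large $d$ is, and $K\log K+O(K)$ experts, the experts stay specialized, the router stays correct, and no expert dies. The training loss tends to zero and the test error is eventually at most $\exp(-d^{0.9})$. The number of clusters may be a small power of $d$. The degree of our polynomial depends on the signal strengths, and we show that this is unavoidable for correct routing. For every large $\nu$ there is an instance on which $K^\nu$ examples produce a correct router at the early stopping time, and further training breaks it.
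\end{abstract}

\section{Introduction}

A sparse Mixture-of-Experts (MoE) layer uses a learned router to send each input to a few of its many experts \citep{shazeer,fedus}. \citet{chen} explained how this division of labor can arise from random initialization. On a mixture of $K$ classification problems, they showed that any single two-layer CNN can be forced to err with probability $1/8$. In contrast, their main result (Theorem~4.2 there) shows that an MoE with cubic CNN experts, trained on $n=\Omega(d)$ examples, reaches test error $o(1)$, with specialized experts and a correct router.

That theorem describes one early iterate. At that iterate the loss is still $\log2-o(1)$, and the noisy router used in training is still almost uniform. The obstacle to going further is that differences between experts reinforce themselves. In their Appendix~E.2, Chen et al.\ name this as the reason for early stopping and propose load balancing as a remedy. Their error bounds also grow like $\exp(O(M^2))$ in the number $M$ of experts, which limits them to very few clusters. This leaves the following questions:
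\begin{center}
\emph{Does specialization survive if training never stops? If so, how much data does it take?}
\end{center}
We answer both for the data model, architecture and algorithm of \citet{chen}.
\begin{itemize}[leftmargin=*,nosep]
\item We remove early stopping without adding load balancing (Theorem~\ref{thm:main}). The guarantees hold at all later iterations simultaneously, the loss decays like $\exp(-\Omega((\eta t)^3/M))$, and the experts of each cluster end up sharing it evenly.
\item We replace $n=\Omega(d)$ by $n=\mathrm{poly}(K)$ and allow $K=d^{\Omega(1)}$ (Corollary~\ref{cor:poly}). The test error is eventually at most $\exp(-d^{0.9})$, where the earlier proof gives $O(1/d)$.
\item We show what early stopping buys. A polynomial in $K$ of universal degree is enough data for the early-stopped iterate. No universal degree keeps the router correct at all times (Theorem~\ref{thm:neg}).
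\end{itemize}

\medskip\noindent\textbf{Notation.} Vectors and matrices are bold, $[M]=\{1,\dots,M\}$, and $\hE$ is the average over the training set. The \emph{instance constants} are $C_1,C_2,P,\sigma_p$ from Definition~\ref{def:data}. Unless stated otherwise, $O,\Omega,\Theta$ hide factors that depend only on them.

\section{Related Work}

\noindent\textbf{Feature Learning in Mixtures of Experts.} The model goes back to \citet{jacobs}. The closest work is \citet{chen}, from which we take the setting, the partition of the experts by their initialization, and the idea of an exploration stage followed by a router learning stage. Later analyses change the model or the algorithm. \citet{chowdhury} study patch-level routing. \citet{kawata} learn a constant number of clusters of single-index models with a four-phase algorithm and $\mathrm{poly}(d)$ examples. \citet{mot} use $\Theta(K^2)$ examples from the version of Definition~\ref{def:data} in which all strengths equal one, but with attention experts, separate losses for router and experts, and a three-stage schedule. \citet{liao} treat soft routing in a teacher--student model, and \citet{candocia} treat gradient EM with linear experts. We know of no earlier result that removes early stopping or the requirement $n=\Omega(d)$ for the original model and algorithm.

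\noindent\textbf{Stability of Routing.} In continual learning, \citet{continual} terminate the router updates to obtain a stable state. \citet{kiselev} describes load imbalance as a bifurcation in a two-expert model. For the square loss with freely trainable expert outputs, \citet{xu} show that a decaying residual forces the router logits to converge, a mechanism they credit to Varre, Rofin and Flammarion. Our last stage uses a similar summability argument.

\noindent\textbf{Proof Techniques.} The race between coordinates in the exploration stage is a form of the tensor power argument of \citet{allenzhu}. Our lower bound uses the antichain approach of \citet{erdos} to the Littlewood--Offord problem, with the chain counting of \citet{lubell}. We prove the versions that we need.

\section{Problem Setting and Preliminaries}

Everything in this section is from \citet{chen}.

\subsection{Data distribution}
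Let $K\ge2$, and let the \emph{signals} $\vb_1,\dots,\vb_K,\cb_1,\dots,\cb_K\in\RR^d$ be orthonormal.
\begin{definition}\label{def:data}
Draw independently a uniform pair $(k,k')$ of distinct elements of $[K]$, uniform signs $y,\epsilon$, and strengths $\alpha,\beta,\gamma$ from three fixed distributions on $[C_1,C_2]\subset(0,\infty)$. The label is $y$. The input $\xb=(\xb^{(1)},\dots,\xb^{(P)})$ consists, in any order, of the feature signal $y\alpha\vb_k$, the cluster-center signal $\beta\cb_k$, the feature noise $\epsilon\gamma\vb_{k'}$, and $P-3$ independent noise patches $\bxi_p\sim N(0,\sigma_p^2\mathbf I/d)$. The example belongs to cluster $\Omega_k$ and has \emph{type} $(k,k',y,\epsilon)$.
\end{definition}

\subsection{Structure of the MoE layer}
Expert $m\in[M]$ has weights $\Wb_m=[\wb_{m,1},\dots,\wb_{m,J}]$, and the router has weights $\bTh=[\bth_1,\dots,\bth_M]$. With $\zb=\sum_p\xb^{(p)}$, the expert outputs, logits and gate values are
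\[
f_m(\xb)=\sum_{j\in[J]}\sum_{p\in[P]}\la\wb_{m,j},\xb^{(p)}\ra^3,\qquad \hb=\bTh^\top\zb,\qquad \pi_m(\hb)=\frac{e^{h_m}}{\sum_{m'}e^{h_{m'}}}.
\]
The layer routes $\xb$ to $m=\argmax_{m'}h_{m'}$ and outputs $F(\xb)=\pi_m(\hb)f_m(\xb)$.

\subsection{Training Algorithm}
Let $\ell(u)=\log(1+e^{-u})$. The training loss on $n$ independent examples is $\cL=\hE[\ell(yF(\xb))]$. Start from $\bTh^0=0$ and independent $N(0,\sigma_0^2)$ entries in $\Wb^0$. At iteration $t$, example $i$ has logits $\hb_i^t$ and is sent to $m_{i,t}=\argmax_m\{h^t_{i,m}+r^t_{i,m}\}$, where the $r^t_{i,m}$ are independent and uniform on $[0,1]$. With $\cL^{(t)}=\frac1n\sum_i\ell(y_i\pi_{m_{i,t}}(\hb_i)f_{m_{i,t}}(\xb_i))$, the updates are
\begin{equation}\label{eq:alg}
\Wb_m^{t+1}=\Wb_m^t-\eta\,\frac{\nabla_{\Wb_m}\cL^{(t)}}{\|\nabla_{\Wb_m}\cL^{(t)}\|_F},\qquad \bTh^{t+1}=\bTh^t-\eta_r\nabla_{\bTh}\cL^{(t)}.
\end{equation}
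We adopt the convention that an expert with zero gradient does not move. Write $p_m(\hb)$ for the probability that the noisy rule selects $m$ given logits $\hb$, and $\mathrm{Load}_m^t=\sum_ip_m(\hb_i^t)$. Finally, let
\[
(j_m,k_m)=\argmax_{j,k}\la\wb^0_{m,j},\vb_k\ra,\qquad \cM_k=\{m:k_m=k\},\qquad L_k=|\cM_k|.
\]

\section{Main Results}

Fix $\delta\in(0,1/2)$ and $\eta\in(0,1)$, and put
\[
\rho=\frac{\eta_r}{\eta},\quad \lambda=\frac{\rho M^{1/3}}{K},\quad N=\frac{MJ\rho}{\delta}\log\frac{3n}{\eta},\quad Z=\min\Big\{n,d,\frac1{\sigma_0}\Big\},\quad T_*=\Big\lfloor\frac1{\eta M^{2}}\Big\rfloor .
\]
Here $T_*$ is the iteration at which the proof of \citet{chen} stops.

\begin{condition}\label{cond}
For a sufficiently large absolute constant $q$, and a sufficiently large $C$ depending only on the instance constants:
\begin{enumerate}[label=(\roman*),nosep]
\item $M\ge K\log(2K/\delta)$ and $KJ\ge\log_2(8M/\delta)$;
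\item $Z\ge N^q$ and $\eta\le\sigma_0N^{-8}$;
\item either $\rho\ge CM^2/\log M$ (\emph{fast router}), or $\rho\ge CM^{2/3}$ and $\lambda\le(\log K)^{5/4}$ (\emph{slow router}).
\end{enumerate}
\end{condition}

\begin{theorem}[MoE performs well at all times]\label{thm:main}
Suppose that Condition~\ref{cond} holds and $Z\ge e^{C\lambda}$. Let $\varepsilon_t=\exp(-\min\{d,(\eta t/\sigma_0)^2\}^{0.9})$. With probability at least $1-\delta$, every $\cM_k$ is nonempty, and the iterates \eqref{eq:alg} satisfy the following for all $t\ge T_*$, $k\in[K]$ and $m\in\cM_k$.
\begin{enumerate}[label=(\alph*),nosep]
\item The training error is zero, and $\cL\le\exp(-C_1^3(\eta t)^3/(16M))$.
\item The test error satisfies $\PP(yF(\xb)\le0)\le\varepsilon_t$.
\item (Experts stay specialized) $\PP(yf_m(\xb)\le0\mid\Omega_k)\le\varepsilon_t$.
\item (Router stays correct) A fresh example of $\Omega_k$ is routed outside $\cM_k$ with probability at most $\varepsilon_t$.
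\item (No expert dies) If $t\ge M^{1/3}/\eta$, then $\mathrm{Load}^t_m=(1\pm Z^{-1/5})\,n/(KL_k)$.
\end{enumerate}
For a slow router, (a)--(d) hold at $t=T_*$ with probability at least $1-\delta$ even if $Z<e^{C\lambda}$.
\end{theorem}

The theorem covers the hyperparameters of \citet{chen}. They take $M=\Theta(K\log K\log\log d)$, $J=\Theta(\log M\log\log d)$, $\sigma_0\in[d^{-1/3},d^{-0.01}]$, $\rho=\Theta(M^2)$ and $n=\Omega(d)$. Let $K$ be fixed, $\eta\le\sigma_0/\mathrm{polylog}(d)$ and $n/\eta\le\mathrm{poly}(d)$, and take $\delta=1/\log\log d$. For large $d$ the router is fast, $N=\mathrm{polylog}(d)$ and $e^{C\lambda}=d^{o(1)}$, so all our hypotheses hold. A slower router gives a sample size that is polynomial in $K$ and does not involve $d$.

\begin{corollary}[Dimension-free sample size]\label{cor:poly}
There is an integer $\nu$, depending only on the instance constants, with the following property. For any $K\ge2$ and $d\ge K^\nu$, take $n=K^\nu$, $M=\lceil K\log(200K)\rceil$, $J=8$, $\sigma_0=K^{-\nu}$ and $\eta=K^{-2\nu}$. For a suitable $\eta_r$, statements (a)--(e) hold for all $t\ge T_*$ with probability at least $0.99$.
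\end{corollary}
\begin{proof}
Let $\delta=0.01$. For large $K$, the choice $\rho=CM^{2/3}$ gives $\lambda=CM/K\le(\log K)^{5/4}$. For the finitely many other $K$, take $\rho=CM^2$. In both cases $\lambda=O(\log K)$ and $N\le\nu K^{O(1)}$, so Theorem~\ref{thm:main} applies for large $\nu$.
\end{proof}

For large $K$ one filter per expert is enough. The $k_m$ are independent and uniform, so by the coupon collector threshold the leading term $K\log K$ is needed for all $\cM_k$ to be nonempty. Our second theorem shows that the exponent of $K$ in the sample size cannot be made absolute.

\begin{theorem}[With less data, further training breaks the router]\label{thm:neg}
There is an absolute constant $c>0$ with the following property. Let $b\in(0,c)$, $\alpha\equiv1$ and $\beta\equiv\gamma\equiv b$. Suppose that Condition~\ref{cond} holds with a slow router, that $d\ge n^2$ and $\sigma_0\le n^{-2}$, and that
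\[
n\le K^{c/b}.
\]
With probability at least $1-2\delta$, there is an iteration $t\in(T_*,M^{1/3}/\eta]$ at which a fresh example is routed outside the set $\cM_k$ of its own cluster with probability at least $1/(8K^2)$.
\end{theorem}

For example, take $\delta=0.01$, $M$ and $J$ as in Corollary~\ref{cor:poly}, $\rho=CM^{2/3}$, $\sigma_0=n^{-2}$, $\eta=n^{-3}$ and $K$ large. Then every $n\in[K^{2q},K^{c/b}]$ is admissible. By Theorem~\ref{thm:main}, the misrouting probability at $T_*$ is at most $e^{-n}$. By Theorem~\ref{thm:neg}, it later rises to $1/(8K^2)$. For these instances and hyperparameters, the sample size that keeps the router correct at all times is therefore polynomial in $K$, with a degree that grows at least linearly in $C_2/C_1=1/b$.

\section{Overview of Key Techniques}

\noindent\textbf{Main Difficulty 1: The Router Is Unstable.} An expert with a slightly larger logit receives more examples, which raises its logit further. A global Lipschitz bound gives an amplification that is exponential in $M$ and unbounded in time.

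\noindent\textbf{Key Technique 1: A Finite Budget for Instability.} We compare the router with a population recursion that reduces, by symmetry, to one scalar per cluster. Near it, the router gradient has Lipschitz constant $O(K^{-1}e^{-\Omega((\eta t)^3/M)})$. No power of $M$ multiplies this bound, because many experts can compete for an input only when all gate values are small. The total amplification is $e^{O(\lambda)}$. On the other hand, $\lambda=CM/K$ already pushes the logit gap beyond the range of the routing noise. For $M\approx K\log K$ the amplification is thus polynomial in $K$.

\noindent\textbf{Main Difficulty 2: Normalized Steps Never Shrink.} An expert moves by $\eta$ however small its gradient is. Late in training a single example can dominate that gradient, and concentration cannot hold at infinitely many iterations.

\noindent\textbf{Key Technique 2: An Invariant Cone.} If an expert is close in direction to its feature, the cubic activation squares the error in the direction of its next step. This holds for \emph{every} weighting of the examples of its own cluster, so no concentration is needed once the other clusters are excluded.

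\noindent\textbf{Main Difficulty 3: Sampling Errors Might Cancel.} When the cluster-center signal is weak, the router amplifies a label imbalance along $\vb_k$ faster than it learns $\cb_k$. For a lower bound we must exclude that the many sampling errors cancel along a nonlinear trajectory.

\noindent\textbf{Key Technique 3: Comparing Two Samples.} We show that a sample, and the sample obtained from it by turning $n^{1/3}$ or more labels of one cluster from $-1$ to $+1$, cannot both keep the router correct. A Sperner-type count then shows that few samples do.

\noindent\textbf{Road Map:} Appendices~\ref{app:smooth} and~\ref{app:init} collect smoothness and concentration estimates. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} through an exploration stage, a router learning stage, and a stage of infinite length in which the router is nearly frozen. Appendix~\ref{app:neg} proves Theorem~\ref{thm:neg}.

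\section{Conclusion and Future Work}

In the model of \citet{chen}, specialization is permanent once the sample size exceeds a polynomial in the number of clusters, and the degree of this polynomial must depend on the signal strengths. Several questions remain open. We have not optimized constants or exponents, and our upper and lower bounds on the degree do not match. Router learning rates between the slow and fast ranges are not covered. Theorem~\ref{thm:neg} concerns routing at one iteration, and does not determine the test error there or whether the router later recovers.

\appendix

\section{Smoothed Router}\label{app:smooth}

The first lemma improves the Lipschitz constant $M^2$ in Lemma~5.1 of \citet{chen} to $2$.

\begin{lemma}\label{lm:p}
Let $X=\max_{m'\ne m}(h_{m'}+r_{m'})$ and $\mathcal E=\{h_m<X<h_m+1\}$. Then $\partial_mp_m=\PP(\mathcal E)$, and $\partial_{m'}p_m=-\PP(\mathcal E,\ m'\text{ attains }X)$ for $m'\neq m$. In particular, $p_m$ is $2$-Lipschitz for $\|\cdot\|_\infty$. Moreover, $p_m\ge1/M-(\max\hb-h_m)$, and $p_m=0$ if $h_m\le\max\hb-1$.
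\end{lemma}
\begin{proof}
We have $p_m=\EE\min\{1,(1+h_m-X)_+\}$. The integrand is Lipschitz in $\hb$, and ties have probability zero, so we may differentiate under the expectation. An expert with the largest logit has $p_m\ge1/M$ by symmetry and monotonicity, and $\partial_mp_m\le1$ gives the lower bound. The last claim holds because the noise lies in $[0,1]$.
\end{proof}

Let $\psi(u)=u|\ell'(u)|=u/(1+e^u)$. Then $|\psi(u)|\le|u|$ and $|\psi'|\le2$. For $u\ge0$ we have $\psi(u)\le e^{-u/2}$ and $|u\psi'(u)|=O(e^{-u/2})$. For logits $\hb$ and margins $\bphi\in\RR^M$, define
\[
\Phi_m(\hb,\bphi)=\sum_{m'}p_{m'}(\hb)\,\psi\big(\pi_{m'}(\hb)\varphi_{m'}\big)\big(\ind[m=m']-\pi_m(\hb)\big).
\]
Note that $\sum_m\Phi_m=0$ and $|\Phi_m|\le\|\bphi\|_\infty$. Since $p_m$ and $\log\pi_m$ are $2$-Lipschitz, $\Phi_m$ has local Lipschitz constant $O(M(1+\|\bphi\|_\infty))$ in both arguments. We also need a bound without the factor $M$.

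\begin{lemma}\label{lm:lip}
Let $\|\hb-\bar\hb\|_\infty\le1/4$ and $\mathcal A=\{m:\bar h_m>\max\bar\hb-2\}$. Suppose that $|\psi(u)|+|u\psi'(u)|\le\kappa$ whenever $u=\vartheta\pi_m(\bar\hb)\varphi_m$ with $m\in\mathcal A$ and $\vartheta\in[1/2,2]$. Then $|\Phi_m(\hb,\bphi)-\Phi_m(\bar\hb,\bphi)|\le40\kappa\|\hb-\bar\hb\|_\infty$ for all $m$.
\end{lemma}
\begin{proof}
Put $q_m=p_m\psi(\pi_m\varphi_m)$, so that $\Phi_m=q_m-\pi_m\sum_{m'}q_{m'}$. On the segment from $\bar\hb$ to $\hb$, each $\pi_m$ changes by a factor of at most $e^{1/2}$. On this segment $q_m$ vanishes for $m\notin\mathcal A$ and is $4\kappa$-Lipschitz for $m\in\mathcal A$, and $\sum_m|q_m|\le\kappa$. The difference is therefore at most $(4+2+4|\mathcal A|\pi_m(\bar\hb))\kappa\|\hb-\bar\hb\|_\infty$. Finally, $|\mathcal A|\pi_m(\bar\hb)\le e^2$ by the definition of $\mathcal A$.
\end{proof}

\section{Initialization of the Model}\label{app:init}

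From now on Condition~\ref{cond} is in force. For both kinds of router, $\rho\ge CM^{2/3}$ and $\lambda\ge CM/K$. Constants hidden by $O,\Omega,\Theta$ do not depend on $C$, so they are at most $N$. We write $\tO(x)$ for a quantity whose absolute value, or Frobenius norm, is at most $x$ times an \emph{absolute} power of $N$. Since $Z\ge N^q$, any fixed positive power of $Z$ dominates $\tO(1)$. Set
\[
s_t=\eta t,\quad \mu_t=\frac{s_t^3}{M},\quad T_1=\Big\lceil\frac{Z^{1/20}\sigma_0}{\eta}\Big\rceil,\quad T_2=\Big\lceil\frac{(C_3M^2/\rho)^{1/4}}{\eta}\Big\rceil,\quad T_3=\Big\lceil\frac N\eta\Big\rceil,
\]
where $C_3$ depends only on the instance constants and is fixed in Lemma~\ref{lm:ref}. For $t<T_2$ we have $\mu_t\le(C_3/C)^{3/4}$, which is as small as we like. Also $T_1\le T_*\le T_3$ and $T_2\le M^{1/3}/\eta\le T_3$.

For an example of type $(k,k',y,\epsilon)$, let
\[
\bar\zb=y\alpha\vb_k+\beta\cb_k+\epsilon\gamma\vb_{k'},\qquad a_l=y\la\vb_l,\bar\zb\ra^3=\alpha^3\ind[l=k]+y\epsilon\gamma^3\ind[l=k'].
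\]
A subscript $i$ refers to the $i$-th training example.

\begin{lemma}\label{lm:init}
With probability at least $1-3\delta/4$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $1\le L_k\le10M/K$ for all $k$.
\item For each $m$, the largest of the numbers $\la\wb^0_{m,j},\vb_k\ra$ exceeds both $0$ and all the others by at least $\sigma_0N^{-3}$.
\item $\|\bxi_{i,p}\|_2\le2\sigma_p$ and $\|\wb^0_{m,j}\|_2\le2\sigma_0\sqrt d$. If $\ub$ is a signal or a training noise patch, then $|\la\wb^0_{m,j},\ub\ra|\le N\sigma_0$, and $|\la\bxi_{i,p},\ub\ra|\le Nd^{-1/2}$ unless $\ub=\bxi_{i,p}$.
\item Up to errors $\tO(n^{-1/2})$, each type has frequency $1/(4K(K-1))$, $\hE[a_k]=\EE[\alpha^3]/K$, and $\hE[y\beta^3\ind_{\Omega_k}]=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $L_k$ is binomial with mean $M/K$. Some $L_k$ vanishes with probability at most $Ke^{-M/K}\le\delta/2$, and some $L_k$ exceeds $10M/K$ with probability at most $K(e/10)^{10M/K}\le\delta/100$. The numbers in (b) are independent $N(0,\sigma_0^2)$ variables. They are all negative for some $m$ with probability at most $M2^{-KJ}\le\delta/8$. One of them, or a difference of two within an expert, is smaller than $\sigma_0N^{-3}$ in absolute value with probability at most $M(KJ)^2N^{-3}\le\delta/100$. Parts (c) and (d) consist of at most $(nN)^5$ inequalities. By the chi-square, Gaussian and Hoeffding tail bounds, each fails with probability $O(e^{-\Omega(N^2)})$, and the sum is at most $\delta/100$.
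\end{proof}

We condition on this event. Expanding the square and using (c) gives
\begin{equation}\label{eq:noise}
\Big\|\frac1n\sum_{i,p}\vartheta_{i,p}\bxi_{i,p}\Big\|_2=\tO(n^{-1/2}+d^{-1/4})\quad\text{for all coefficients }|\vartheta_{i,p}|\le1 .
\end{equation}

We next write out the gradients, omitting the superscript $t$. Let $\varphi_{i,m}=y_if_m(\xb_i)$ and $\omega_{i,m}=\pi_m(\hb_i)|\ell'(\pi_m(\hb_i)\varphi_{i,m})|\in(0,1)$, and put
\[
(A_{m,k},\,B_{m,k},\,\bar\omega_m)=\frac1n\sum_i\ind[m_{i,t}=m]\,\omega_{i,m}\cdot\big(a_{i,k},\ y_i\beta_i^3\ind[i\in\Omega_k],\ 1\big).
\]
Direct differentiation gives
\begin{align}
-\tfrac13\nabla_{\wb_{m,j}}\cL^{(t)}&=\sum_k\Big(A_{m,k}\la\wb_{m,j},\vb_k\ra^2\vb_k+B_{m,k}\la\wb_{m,j},\cb_k\ra^2\cb_k\Big)\notag\\
&\qquad+\frac1n\sum_{i:\,m_{i,t}=m}\ \sum_p\omega_{i,m}y_i\la\wb_{m,j},\bxi_{i,p}\ra^2\bxi_{i,p},\label{eq:gw}\\
-\nabla_{\bth_m}\cL^{(t)}&=\frac1n\sum_i\chi_{i,m}\zb_i,\qquad \chi_{i,m}=\psi(\pi_{m_{i,t}}\varphi_{i,m_{i,t}})\big(\ind[m=m_{i,t}]-\pi_m\big).\label{eq:gr}
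\end{align}
Given the past, $\chi_{i,m}$ has mean $\Phi_m(\hb_i,\bphi_i)$.

\begin{lemma}\label{lm:conc}
With probability at least $1-\delta/100$, the following hold for all $t\le T_3$, $m$ and $k$.
\begin{enumerate}[label=(\alph*),nosep]
\item Replacing $\ind[m_{i,t}=m]$ by $p_m(\hb_i^t)$ changes each of $A_{m,k}$, $B_{m,k}$ and $\frac1n\sum_i\ind[m_{i,t}=m]$ by $\tO(n^{-1/2})$.
\item $\eta_r\sum_{t'<t}\frac1n\sum_i\big(\chi^{t'}_{i,m}-\Phi_m(\hb_i^{t'},\bphi_i^{t'})\big)\bar\zb_i=\tO(\sqrt\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the past, the $m_{i,t}$ are independent, so (a) follows from Hoeffding's inequality. Since $\|\Wb_m^t-\Wb_m^0\|_F\le\eta t$, all margins are $\tO(1)$ up to time $T_3$. Each signal coordinate in (b) is thus a martingale with at most $T_3$ increments of size $\tO(\eta)$, and Azuma's inequality applies. Allowing an extra factor $N$ in each deviation makes each failure probability at most $2e^{-N^2/2}$, which suffices for a union bound.
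\end{proof}

We work on this event as well.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Vb_m\in\RR^{d\times J}$ have $\vb_{k_m}$ in column $j_m$ and zeros elsewhere. We call expert $m$ \emph{aligned at level} $s\ge\eta T_1$ if
\[
\|\Wb_m-\Wb_m^0-s\Vb_m\|_F\le s\,e(s),\qquad\text{where } e(s)=\sqrt{\sigma_0/s}+d^{-1/2}\le2Z^{-1/40}.
\]
Let $\mathcal H(t)$ be the statement that at each time $t'\in[T_1,t]$, every expert is aligned at level $\eta t'$.

\subsection{Exploration Stage}

\begin{lemma}\label{lm:explore}
$\mathcal H(T_1)$ holds.
\end{lemma}
\begin{proof}
For $t\le T_1$, the inner products of filters with signals and training noise patches are $\tO(Z^{1/20}\sigma_0)$. Hence all margins are at most $1/Z$ in absolute value, and by \eqref{eq:gr} so are all logits. It follows that $p_m=1/M+O(1/Z)$ and $\omega_{i,m}=1/(2M)+O(1/Z)$. Lemmas~\ref{lm:init}(d) and~\ref{lm:conc}(a) give
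\[
A_{m,k}=\EE[\alpha^3]/(2KM^2)+\tO(Z^{-1/2}),\qquad B_{m,k}=\tO(Z^{-1/2}).
\]
Fix $m$, and let $x_t=\la\wb^t_{m,j_m},\vb_{k_m}\ra$ and $\kappa=N^{-5}$. Then $\sigma_0N^{-3}\le x_0\le\sigma_0N$ and $\eta\le\kappa x_0$. By \eqref{eq:noise} and \eqref{eq:gw}, the negative gradient is a positive multiple of $\mathbf G_t+\Rb_t$, where column $j$ of $\mathbf G_t$ is $\sum_k\la\wb^t_{m,j},\vb_k\ra^2\vb_k$ and
\[
\|\Rb_t\|_F=\tO(Z^{-1/4+1/10}\sigma_0^2)\le\kappa x_0^2 .
\]
By induction, $x_t$ increases and the gradient is nonzero. Write the step as $\vartheta_t(\mathbf G_t+\Rb_t)$ with $\vartheta_t>0$. Then $(1-\kappa)\vartheta_tx_t^2\le x_{t+1}-x_t\le\kappa x_t$, so $1/x_t-1/x_{t+1}\ge(1-2\kappa)\vartheta_t$. Summing gives
\begin{equation}\label{eq:clock}
\textstyle\sum_{t<T_1}\vartheta_t\le(1+3\kappa)/x_0 .
\end{equation}

Let $u_t=\la\wb^t_{m,j},\vb_k\ra$ with $(j,k)\ne(j_m,k_m)$. Define $\bar u_0=(1-N^{-4})x_0\ge u_0$ and $\bar u_{t+1}=\bar u_t+\vartheta_t(\bar u_t^2+\kappa x_0^2)$. Then $u_t\le\bar u_t$ by induction: the update is monotone when $u_t\ge0$, and $u_{t+1}\le\eta\le\bar u_0$ when $u_t<0$. Also $1/\bar u_t-1/\bar u_{t+1}\le(1+2\kappa)\vartheta_t$. By \eqref{eq:clock}, $1/\bar u_t\ge(N^{-4}-6\kappa)/x_0$, so $u_t\le2N^4x_0$. Therefore
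\[
\textstyle\sum_{t<T_1}\vartheta_tu_t^2\le u_{T_1}-u_0+\kappa x_0^2\sum_{t<T_1}\vartheta_t=\tO(\sigma_0).
\]
Summing over $(j,k)$ and using \eqref{eq:clock} for $\Rb_t$, the components of the steps orthogonal to $\Vb_m$ have total length $\tO(\sigma_0)$. A step of length $\eta$ with a positive component along $\Vb_m$ differs from $\eta\Vb_m$ by at most twice the length of its orthogonal component. Thus
\[
\|\Wb^{T_1}_m-\Wb^0_m-\eta T_1\Vb_m\|_F=\tO(\sigma_0)\le Z^{1/40}\sigma_0\le\sqrt{\sigma_0\eta T_1}.\qedhere
\]
\end{proof}

The next lemma is deterministic and holds at any time.

\begin{lemma}\label{lm:cone}
Let expert $m$ be aligned at level $s$. Then $\varphi_{i,m}=s^3(a_{i,k_m}+\tO(e(s)))$ for all $i$. If in addition
\begin{equation}\label{eq:pos}
A_{m,k_m}\ge N^{-3}\bar\omega_m>0,
\end{equation}
then after the step the expert is aligned at level $s+\eta$.
\end{lemma}
\begin{proof}
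By Lemma~\ref{lm:init}(c), $\la\wb_{m,j_m},\vb_{k_m}\ra=s(1+\tO(e(s)))$, and every other inner product of a filter with a signal or training noise patch is $\tO(s\,e(s))$. This gives the margins. Since $|A_{m,k}|,|B_{m,k}|=O(\bar\omega_m)$, equation \eqref{eq:gw} becomes
\[
-\tfrac13\nabla_{\Wb_m}\cL^{(t)}=A_{m,k_m}s^2\big(1+\tO(e(s))\big)\Vb_m+\tO\big(\bar\omega_ms^2e(s)^2\big).
\]
Under \eqref{eq:pos}, the normalized step differs from $\eta\Vb_m$ by $\tO(\eta\,e(s)^2)\le\eta\,e(s)/3$. Since $\eta\le s$, the allowed error $s\,e(s)=\sqrt{\sigma_0s}+s/\sqrt d$ grows by at least this amount when $s$ grows by $\eta$.
\end{proof}

\subsection{Router Learning Stage}

We first replace the experts by ideal ones, with margins $\bar\varphi^t_m=s_t^3a_{k_m}$. For a matrix $\bTh$ whose columns lie in the span of the signals, the \emph{entries} are the numbers $\la\bth_m,\ub\ra$ with $\ub$ a signal, and $\|\bTh\|_\infty$ is their largest absolute value. Evaluating $p_m$ and $\pi_m$ at $\bTh^\top\bar\zb$, define
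\[
\hat G_t(\bTh)_m=\hE\big[\Phi_m(\bTh^\top\bar\zb,\bar\bphi^t)\bar\zb\big],\qquad \hat\Gamma_{t,m}(\bTh)=\hE\big[p_m\pi_m|\ell'(\pi_m\bar\varphi^t_m)|\,a_{k_m}\big].
\]
Let $G_t$ and $\Gamma_{t,m}$ be the same expressions with the population expectation. All four maps are $\tO(1)$-Lipschitz for $t\le T_3$. Put
\[
\tilde\bth_m^t=\eta_r\sum_{t'<t}\frac1n\sum_i\Phi_m(\hb_i^{t'},\bphi_i^{t'})\bar\zb_i,\qquad \zeta=n^{-1}+d^{-1/2}+\sigma_0^{1/2}\le3Z^{-1/2}.
\]

\begin{lemma}\label{lm:reduce}
If $t\le T_3$ and $\mathcal H(t)$ holds, then
\[
\tilde\bTh^{t+1}=\tilde\bTh^t+\eta_r\big(\hat G_t(\tilde\bTh^t)+\tO(\zeta)\big),\quad \bTh^t=\tilde\bTh^t+\tO(\sqrt\zeta),\quad A^t_{m,k_m}=\hat\Gamma_{t,m}(\tilde\bTh^t)+\tO(\sqrt\zeta).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:gr} and Lemma~\ref{lm:conc}(b), $\bth_m^t-\tilde\bth_m^t$ is $\tO(\sqrt\eta)$ plus a combination of the $\bxi_{i,p}$ with coefficients $\tO(1/n)$. That combination has norm $\tO(\sqrt\zeta)$ by \eqref{eq:noise}, and its inner product with any $\zb_i$ is $\tO(n^{-1}+d^{-1/2})$. Also $\la\tilde\bth_m^t,\bxi_{i,p}\ra=\tO(d^{-1/2})$. This proves the second claim and shows that $\hb_i^t=(\tilde\bTh^t)^\top\bar\zb_i+\tO(\zeta)$.

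Moreover, $\bphi_i^t=\bar\bphi_i^t+\tO(\zeta)$. For $t\ge T_1$ this is Lemma~\ref{lm:cone}, and for $t<T_1$ both vectors are $\tO(Z^{3/20}\sigma_0^3)$. The other two claims follow from Lipschitz continuity and Lemma~\ref{lm:conc}(a).
\end{proof}

Define the \emph{reference router} by $\bar\bTh^0=0$ and $\bar\bTh^{t+1}=\bar\bTh^t+\eta_rG_t(\bar\bTh^t)$. It depends only on the sets $\cM_k$, so it is independent of the sample. By Hoeffding's inequality and a union bound as above, outside an event of probability $\delta/100$ we have, for all $t\le T_3$ and $m$,
\begin{equation}\label{eq:sample}
\hat G_t(\bar\bTh^t)=G_t(\bar\bTh^t)+\tO(n^{-1/2}),\qquad \hat\Gamma_{t,m}(\bar\bTh^t)=\Gamma_{t,m}(\bar\bTh^t)+\tO(n^{-1/2}).
\end{equation}
We assume \eqref{eq:sample} for the rest of this appendix.

\begin{lemma}\label{lm:ref}
There are nondecreasing sequences $(g_k^t)_t$, starting at $0$, such that
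\[
\textstyle\bar\bth_m^t=\sum_kg_k^t\big(\ind[m\in\cM_k]-L_k/M\big)\cb_k .
\]
They satisfy $g_k^{T_*}\ge N^{-11}$ and $g_k^{T_2}\ge g_*:=2/C_1$.
\end{lemma}
\begin{proof}
Assume the formula at time $t$. On cluster $k$, the logits of $\cM_k$ are equal and exceed all the others by $\beta g_k$. Write $p^+,\pi^+$ for the values of $p_m,\pi_m$ on $\cM_k$, and $p^-,\pi^-$ for the values off it. Then $p^-,\pi^-\le1/M\le p^+,\pi^+$.

The map $(y,\epsilon)\mapsto(-y,-\epsilon)$ preserves the logits and $\bar\bphi$, so $G_t$ has no component along any $\vb_l$. Now condition on $k,\alpha,\beta,\gamma$. For $m\in\cM_k$, the term $p_m\psi(\pi_m\bar\varphi_m)$ equals $p^+\psi(u_t)$, where $u_t:=\pi^+\alpha^3s_t^3$. For every $m\notin\cM_k$, its mean is $-p^-\psi_-(\pi^-\gamma^3s_t^3)/(K-1)$, where
\[
\psi_-(u)=-\tfrac12\big(\psi(u)+\psi(-u)\big)=\tfrac u2\tanh\tfrac u2\ge0 .
\]
Thus the mean of $\Phi_m$ takes one value on $\cM_k$ and another off it. As $\sum_m\Phi_m=0$, the formula persists. Subtracting the two values and using $L_k\pi^++(M-L_k)\pi^-=1$ gives
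\begin{equation}\label{eq:g}
g_k^{t+1}-g_k^t=\frac{\eta_r}{K}\,\EE\Big[\beta\Big(M\pi^-p^+\psi(u_t)+\frac{M\pi^+p^-}{K-1}\,\psi_-(\pi^-\gamma^3s_t^3)\Big)\Big]\ge0 .
\end{equation}

Some expert of $\cM_k$ is selected whenever one of them has noise above $1-\beta g_k$. Hence
\[
L_kp^+\ge1-(1-\beta g_k)_+^{L_k}\ge\tfrac12\min\{L_k\beta g_k,1\}.
\]
If $g_k^t\le g_*+2$ and $\mu_t\le1$, then $M\pi^\pm=\Theta(1)$, and both $u_t$ and $\psi(u_t)$ are $\Theta(\mu_t)$. In that case, using also $p^+\ge1/M$,
\begin{equation}\label{eq:gbounds}
\Omega\Big(\frac{\eta_r\mu_t}{K}\Big)\min\Big\{g_k^t+\frac1M,\frac1{L_k}\Big\}\le g_k^{t+1}-g_k^t\le O\Big(\frac{\eta_r\mu_t}{K}\Big).
\end{equation}
Summing the lower bound over $t<T_*$ gives $g_k^{T_*}\ge\min\{g_*,\Omega(\rho M^{-11})\}\ge N^{-11}$.

By \eqref{eq:gbounds}, the potential $\log(1+Mg_k)+L_kg_k$ grows by $\Omega(\eta_r\mu_t/K)$ in each step $t<T_2$ with $g_k^t\le g_*$. If $g_k^{T_2}<g_*$, these gains add up to $\Omega(\rho(\eta T_2)^4/(KM))=\Omega(C_3M/K)$. But the potential at $g_*$ is $O(M/K)$, because $L_k\le10M/K$ and $\log M\le2M/K$. This is a contradiction for large $C_3$.
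\end{proof}

Before time $T_2$ an expert may receive examples of other clusters, and these push against its feature. The next lemma shows that its own cluster prevails.

\begin{lemma}\label{lm:pos}
For all $t<T_2$ and $m$, we have $\Gamma_{t,m}(\bar\bTh^t)\ge2N^{-3}$.
\end{lemma}
\begin{proof}
Let $k=k_m$ and $I=\EE[p^+\pi^+|\ell'(u_t)|\alpha^3]$, computed on cluster $k$. On the examples with $k'=k$ we have $p_m,\pi_m\le1/M$. Averaging these examples over $y\epsilon$ and using $|\ell'(u)|-|\ell'(-u)|=-\tanh(u/2)$ gives
\[
K\,\Gamma_{t,m}(\bar\bTh^t)\ge I-C_2^6\mu_t/(4M^2).
\]
We show in three cases that $I=\Omega(M^{-5/2})$ and that $I$ is at least twice the subtracted term. The lemma follows because $N\ge CM^{5/3}$. Recall that $\mu_t\le(C_3/C)^{3/4}$.

\emph{Case 1: $g_k^t\le g_*+2$.} Here $u_t=O(1)$, so $I=\Omega(M^{-2})$.

\emph{Case 2: fast router.} Here $s_t^3\le(C_3/C)^{3/4}\log M$, so $u_t\le\frac12\log M$ and $I\ge C_1^3M^{-5/2}/2$. On the other hand, $\mu_t/M^2\le(C_3/C)^{3/4}M^{-5/2}$.

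\emph{Case 3: slow router and $g_k^t>g_*+2$.} Here $p^+=1/L_k$, so $I=\EE\psi(u_t)/(L_ks_t^3)\ge K\,\EE\psi(u_t)/(10M^2)$. It suffices to show that $\EE\psi(u_t)\ge1/K$.

Consider the times $t'<t$ with $g_k^{t'}\ge g_k^t-2$. Every increment \eqref{eq:g} before $T_3$ is $\tO(\eta)\le1$, so the increments at these times sum to at least $1$. At these times $p^-=0$, so each increment is at most $C_2(\eta_r/K)\EE\psi(u_{t'})$. Since $\eta_rt/K\le\lambda$, one such $t'$ has $\EE\psi(u_{t'})\ge2\kappa$, where $\kappa=1/(2C_2\lambda)$. As $\psi\le1$, the event $\psi(u_{t'})\ge\kappa$ has probability at least $\kappa$. On this event, $\kappa\le u_{t'}\le2\log(1/\kappa)$.

The sequence $g_k$ has passed $g_*$ by time $t'$. The upper bound in \eqref{eq:gbounds} therefore gives $g_*=O(\lambda\mu_{t'}^{4/3})$, that is, $\mu_{t'}=\Omega(\lambda^{-3/4})$. Between $t'$ and $t$, the value $\pi^+$ grows by a factor of at most $e^{2C_2}$. Hence $u_{t'}\le u_t\le Ru_{t'}$ with $R=O(\lambda^{3/4})$. Using $\psi(u)\ge ue^{-u}/2$ for $u\ge0$, we get
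\[
\EE\psi(u_t)\ge\kappa^{2+2R}/2=\lambda^{-O(\lambda^{3/4})}\ge\exp(-\lambda^{4/5})\ge1/K,
\]
where the last two steps use $C\le\lambda\le(\log K)^{5/4}$.
\end{proof}

\begin{lemma}\label{lm:track}
Let $T=T_3$ if $Z\ge e^{C\lambda}$. Otherwise suppose that the router is slow, and let $T=T_*$. Then $\mathcal H(T)$ holds, and $\bTh^t=\bar\bTh^t+\tO(Z^{-1/4})$ for all $t\le T$.
\end{lemma}
\begin{proof}
We prove by induction that $\mathcal H(t)$ holds and $D_t:=\|\tilde\bTh^t-\bar\bTh^t\|_\infty\le Z^{-1/4}$. Assume both up to time $t<T$.

Apply Lemma~\ref{lm:lip} with $\hb=(\tilde\bTh^t)^\top\bar\zb_i$, $\bar\hb=(\bar\bTh^t)^\top\bar\zb_i$ and margins $\bar\bphi_i^t$, where $i\in\Omega_k$. For $m\in\cM_k$, the arguments $u$ in that lemma are at least $C_1^3\mu_t/2$. By Lemma~\ref{lm:ref}, other experts belong to $\mathcal A$ only if $t<T_2$, and then $\mu_t\le1$ and $|u|=O(1)$. So we may take $\kappa=O(e^{-C_1^3\mu_t/4})$. Since $\hE|\la\bar\zb,\ub\ra|=O(1/K)$ for each signal $\ub$, Lemma~\ref{lm:reduce} and \eqref{eq:sample} give
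\[
D_{t+1}\le\Big(1+O\big(\tfrac{\eta_r}{K}e^{-C_1^3\mu_t/4}\big)\Big)D_t+\eta_r\tO(Z^{-1/2}).
\]
Now
\[
\sum_{t\ge0}\frac{\eta_r}{K}e^{-C_1^3\mu_t/4}\le\frac\rho K\Big(\eta+\int_0^\infty e^{-C_1^3s^3/(4M)}\,ds\Big)=O(\lambda).
\]
For a slow router, the sum over $t<T_*$ is at most $\lambda M^{-7/3}\le1$. As $\eta_rT=\tO(1)$, we obtain $D_{t+1}\le e^{O(\lambda)}\tO(Z^{-1/2})$ in the first case and $D_{t+1}=\tO(Z^{-1/2})$ in the second. Either way $D_{t+1}\le Z^{-1/4}$.

By Lemmas~\ref{lm:explore} and~\ref{lm:cone}, $\mathcal H(t+1)$ follows once we check \eqref{eq:pos} for $t\ge T_1$. If $t<T_2$, Lemmas~\ref{lm:reduce} and~\ref{lm:pos} and \eqref{eq:sample} give $A_{m,k_m}\ge2N^{-3}-\tO(Z^{-1/4})\ge N^{-3}$. This suffices, since $\bar\omega_m\le1$. If $t\ge T_2$, the logits of each training example are within $\tO(Z^{-1/4})$ of the reference logits, whose gap is at least $2$. By Lemma~\ref{lm:p},
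\begin{equation}\label{eq:pure}
p_m(\hb_i^t)=0\ \text{ for }i\notin\Omega_{k_m},\qquad p_m(\hb_i^t)=\frac1{L_{k_m}}+\tO(Z^{-1/4}),\ \ \pi_m(\hb^t_i)\ge\frac1{2M}\ \text{ for }i\in\Omega_{k_m}.
\end{equation}
Hence $A_{m,k_m}\ge C_1^3\bar\omega_m$. By Lemma~\ref{lm:conc}(a) the expert receives at least one example, so $\bar\omega_m>0$. This completes the induction, and the bound on $\bTh^t$ follows from Lemma~\ref{lm:reduce}.
\end{proof}

\subsection{Frozen Router Stage}

\begin{lemma}\label{lm:frozen}
Suppose $Z\ge e^{C\lambda}$. Outside an event of probability $\delta/100$, the following hold for all $t\ge T_3$: $\|\bTh^t-\bTh^{T_3}\|_F\le1/n$, \eqref{eq:pure} is valid, and each expert is aligned at some level $s\ge\eta t/2$.
\end{lemma}
\begin{proof}
Call an expert \emph{active} at a step if it receives an example. Let $n_m^t$ be $T_3$ plus the number of steps in $[T_3,t)$ at which $m$ is active. We show by induction that $\|\bTh^t-\bTh^{T_3}\|_F\le1/n$ and that each $m$ is aligned at level $\eta n_m^t$.

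The bound on the router implies \eqref{eq:pure}. An active expert therefore satisfies \eqref{eq:pos}, whichever examples it receives, and Lemma~\ref{lm:cone} applies. An inactive expert does not move. An example sent to $m$ has $\pi_m\varphi_{i,m}\ge C_1^3(\eta n_m^t)^3/(4M)$. Each expert is active at most once at each level, so \eqref{eq:gr} gives
\[
\|\bTh^{t+1}-\bTh^{T_3}\|_F\le O(\eta_rM)\sum_{j\ge T_3}\exp\Big(-\frac{C_1^3(\eta j)^3}{8M}\Big)=\tO(1)\,e^{-\Omega(N^2)}\le\frac1n .
\]
Here we used $(\eta j)^3/M\ge N\eta j\ge N^2$ and $N\ge C\log n$. This closes the induction.

By \eqref{eq:pure}, given the past, an expert is inactive with probability at most $(1-\frac1{2M})^{n/(2K)}\le e^{-N}$. So the probability that, for some $m$ and $j\ge1$, expert $m$ is inactive at half or more of the first $j$ steps from $T_3$ on is at most $M\sum_{j\ge1}2^je^{-Nj/2}\le\delta/100$. Outside this event, $n_m^t\ge t/2$ for all $t\ge T_3$.
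\end{proof}

\subsection{Generalization Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The excluded events have total probability less than $\delta$. Fix $t\ge T_*$, or $t=T_*$ for the last sentence of the theorem. By Lemmas~\ref{lm:track} and~\ref{lm:frozen}, each expert is aligned at a level $s\ge\eta t/2$, and
\[
\bTh^t=\bar\bTh^{\min\{t,T_3\}}+\tO(Z^{-1/4})=\tO(1).
\]
By Lemma~\ref{lm:ref}, on the signal part $\bar\zb$ of any example of $\Omega_k$, all logits in $\cM_k$ exceed all other logits by at least $C_1N^{-11}/2$.

\noindent\textbf{Training error and load.} The training noise patches change the logits by $\tO(Z^{-1/4})$, so each training example is routed to an expert of its own cluster. That expert has gate value at least $1/M$, and margin at least $C_1^3s^3/2$ by Lemma~\ref{lm:cone}. Since $\ell(u)\le e^{-u}$, this proves (a). Part (e) follows from \eqref{eq:pure} and Lemma~\ref{lm:init}(d).

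\noindent\textbf{Test error.} Let $D=\min\{d,(\eta t/\sigma_0)^2\}\ge Z$, and draw a fresh example of $\Omega_k$. It is misrouted only if some $|\la\bth_m^t,\bxi_p\ra|$ is at least $C_1N^{-11}/(4P)$. These variables are Gaussian with variance $\tO(1/d)$.

For $m\in\cM_k$, the three signal patches contribute at least $C_1^3s^3/2$ to $yf_m(\xb)$, as in Lemma~\ref{lm:cone}. So expert $m$ errs only if some $|\la\wb^t_{m,j},\bxi_p\ra|$ is at least $C_1s/(2JP)^{1/3}$. These variables are Gaussian with variance $O(\sigma_0^2+s^2/d)$.

By a union bound, each of the two failure probabilities is at most $\tO(1)\exp(-D/\tO(1))\le\frac12\exp(-D^{0.9})$. This proves (c) and (d). For (b), we take a further union bound over the experts of $\cM_k$, which only changes the factor $\tO(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

In this appendix $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. For a slow router, $C\log K\le CM/K\le\lambda\le(\log K)^{5/4}$. Hence $\log K\ge C^4$ and $M\le K(\log K)^{5/4}$. We write $o(1)$ for a quantity that tends to $0$ as $C\to\infty$ with $b,P,\sigma_p$ fixed. The hypotheses give $Z=n$ and $\zeta\le3/n$.

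We study the recursion $\hat\bTh^0=0$, $\hat\bTh^{t+1}=\hat\bTh^t+\eta_r\hat G_t(\hat\bTh^t)$. It depends only on the sets $\cM_k$ and the types of the examples. By symmetry, its columns agree within each $\cM_k$. Define the \emph{router time} by
\[
\Delta\tau_t=\eta_r\mu_t/(2K),\qquad \textstyle\tau_t=\sum_{t'<t}\Delta\tau_{t'},
\]
and let $T_4$ be the first $t$ with $\tau_t\ge0.8\log n$. For $t\ge10$ we have $\tau_t\ge\lambda\mu_t^{4/3}/10$. Since $\log n\le(c/b)\log K$ and $\lambda\ge C\log K$, it follows that $\mu_t\le0.01$ for $t\le T_4$. In particular, $T_4\le M^{1/3}/\eta$ and $\Delta\tau_t\le1/n$. All times below are at most $T_4$.

With $Q_m=2Mp_m\pi_m|\ell'(\pi_m\bar\varphi_m^t)|\,a_{k_m}$, we have
\[
\eta_r\hat G_t=\Delta\tau_t\,U_t,\qquad U_t(\bTh)_m:=K\,\hE\Big[\Big(Q_m-\pi_m\sum_{m'}Q_{m'}\Big)\bar\zb\Big],\qquad \hat\Gamma_{t,m}=\frac{\hE[Q_m]}{2M}.
\]
The entry $(m,\vb_{k_m})$ is called \emph{principal}. The entries $(m,\vb_l)$ and $(m,\cb_l)$ with $l\ne k_m$ are called \emph{foreign}. Let $\|\cdot\|_b$ be the maximum norm after all non-principal entries are multiplied by $b^{-1/2}$. Call $\bTh$ \emph{small} if $Y:=1/M+\|\bTh\|_\infty\le M^{-1/2}$. Call it \emph{correct} if, for every type $(k,k',y,\epsilon)$ and every $m\in\cM_k$, the logits $\hb=\bTh^\top\bar\zb$ satisfy $h_m\ge\max\hb-M^{-2}$. Both properties define convex sets.

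The next two lemmas use only parts (a) and (d) of Lemma~\ref{lm:init}.

\begin{lemma}\label{lm:linear}
If $\bTh$ is small, the entries of $U_t(\bTh)$ are $O(Y)$, the non-principal ones are $O(bY)$, and the foreign ones are $O(Y/K)$. If $\bTh+\bDe$ is also small, then
\[
U_t(\bTh+\bDe)-U_t(\bTh)=\mathsf D\bDe+\Rb,\qquad\|\Rb\|_b=O(\sqrt b)\|\bDe\|_b,
\]
where $\mathsf D$ sets the non-principal entries to zero and multiplies each principal entry by a number in $[0,1.02]$. These numbers are at least $0.98$ if both matrices are correct.
\end{lemma}
\begin{proof}
For small $\bTh$ the logits are $O(Y)$, so $p_m=O(Y)$ and $M\pi_m=1+o(1)$. Since $\mu_t\le0.01$, we can write $Q_m=\varpi_mp_ma_{k_m}$, where $\varpi_m\in[0.99,1.01]$ is $O(1)$-Lipschitz in the logits. Thus $Q_m$ has size $O(Y|a_{k_m}|)$ and is $O(|a_{k_m}|)$-Lipschitz. On each example at most $20M/K$ of the $Q_{m'}$ are nonzero. So $\pi_m\sum_{m'}Q_{m'}$ has size $O(Y/K)$ and is $O(1/K)$-Lipschitz, and the same holds for its contribution to any entry.

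The term $Q_m$ enters entry $(m,\ub)$ with total weight $K\,\hE|a_{k_m}\la\bar\zb,\ub\ra|$. This weight is $O(b)$ for $\ub=\cb_{k_m}$ and $O(1/K)$ for foreign entries. For the principal entry, $\Omega_{k_m}$ contributes $1+o(1)$ and the other examples contribute $O(b^4)$. This proves the size bounds and the claim about the non-principal entries of $\Rb$.

It remains to treat $K\,\hE[yQ_m\ind_{\Omega_k}]$ for $k=k_m$. On $\Omega_k$, adding $\bDe$ changes $h_m$ by $y\la\bDe_m,\vb_k\ra+O(b)\|\bDe\|_b$. It changes the logits outside $\cM_k$ by $O(\sqrt b)\|\bDe\|_b$, and those inside by $O(\|\bDe\|_b)$. By Lemma~\ref{lm:p}, along the segment,
\begin{equation}\label{eq:partials}
0\le\partial_mp_m\le1,\qquad\sum_{m'\ne m}|\partial_{m'}p_m|\le1,\qquad\sum_{m'\in\cM_k\setminus\{m\}}|\partial_{m'}p_m|=O(L_kM^{-1/2})=o(1).
\end{equation}
If $h_m\ge\max\hb-M^{-2}$, then $\PP(X\ge h_m+1)\le1/M$ and $\PP(X\le h_m)\le2\|\hb\|_\infty$ in that lemma, so
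\begin{equation}\label{eq:own}
\partial_mp_m=1-o(1).
\end{equation}
The change in $\varpi_m$ affects $Q_m$ by $O(M^{-1/2})\|\bDe\|_b$. Integrating along the segment and using $y^2=1$ completes the proof.
\end{proof}

\begin{lemma}\label{lm:small}
There is an absolute constant $C_4$ with the following property. If $\hat\bTh^0,\dots,\hat\bTh^t$ are correct, then $Y_t\le2e^{C_4b\tau_t}/M\le2M^{-3/4}$, and the foreign entries of $\hat\bTh^t$ are $o(1/M)$.
\end{lemma}
\begin{proof}
Let $E$ be the largest absolute value of a non-principal entry of a correct matrix, and let $\vartheta=\la\bth_m,\vb_k\ra$ be a principal entry. Take a type in cluster $k$ with $y\vartheta=-|\vartheta|$, and an expert $m'\notin\cM_k\cup\cM_{k'}$. Then $h_m\le-|\vartheta|+2bE$ and $h_{m'}\ge-(1+2b)E$. Correctness gives $|\vartheta|\le2E+M^{-2}$, so $Y\le2(1/M+E)$.

While the iterates are small, Lemma~\ref{lm:linear} shows that $1/M+E$ grows by a factor of at most $1+C_4b\Delta\tau_t$ per step. This gives the first bound. For $c\le1/(4C_4)$ we have $e^{C_4b\tau_t}\le n^{C_4b}\le K^{1/4}$, which gives the second. One step changes the entries by at most $1/n$, so the next iterate is small and the induction continues. The foreign entries are $O(M^{-3/4}K^{-1}\log n)=o(1/M)$.
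\end{proof}

Fix sets $\cM_k$ that satisfy Lemma~\ref{lm:init}(a). Call a sample \emph{safe} if its type frequencies satisfy Lemma~\ref{lm:init}(d) and $\hat\bTh^t$ is correct for all $t\le T_4$.

\begin{lemma}\label{lm:sperner}
The sample is safe with probability at most $\delta$.
\end{lemma}
\begin{proof}
Condition on $(k,k',y\epsilon)$ for every example, and on the labels outside $\Omega_1$. The labels in $\Omega_1$ form a uniform vector in $\{\pm1\}^{n_1}$. We may assume $n_1\ge n/(2K)$, since otherwise no vector is safe. Suppose that two vectors are safe, and that the second arises from the first by changing $j\ge n^{1/3}$ labels from $-1$ to $+1$. Mark the objects of the second sample by a prime, and put $\bDe^t=\hat\bTh'^t-\hat\bTh^t$ and $\kappa=Kj/(nM)$. By Lemmas~\ref{lm:linear} and~\ref{lm:small},
\[
\bDe^{t+1}=\bDe^t+\Delta\tau_t\big(\mathsf D_t\bDe^t+\Rb_t+\mathbf E_t\big),\qquad\mathbf E_t=U_t'(\hat\bTh'^t)-U_t(\hat\bTh'^t).
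\]
Only the $j$ changed examples contribute to $\mathbf E_t$. On these, $|a_{k_m}\la\bar\zb,\ub\ra|\le b$ unless the entry $(m,\ub)$ is principal. So the entries of $\mathbf E_t$ are $O(\kappa e^{C_4b\tau_t})$, and the non-principal ones are $O(b\kappa e^{C_4b\tau_t})$.

Let $m\in\cM_1$. On every type in cluster $1$, correctness and Lemma~\ref{lm:p} give
\[
\textstyle Q_m-\pi_m\sum_{m'}Q_{m'}\ge0.99(1/M-M^{-2})-O(Y/K)\ge1/(2M).
\]
For each changed example, $\la\bar\zb,\vb_1\ra$ goes from $-1$ to $+1$. Hence entry $(m,\vb_1)$ of $\mathbf E_t$ is at least $\kappa$.

Fix a large absolute constant $\tau^\circ$, and then take $c$, and hence $b$, small enough. Let $t^\circ$ be the first time with $\tau_t\ge\tau^\circ$. Up to $t^\circ$, Gr\"onwall's inequality gives $\|\bDe^t\|_b=O(\kappa e^{1.1\tau^\circ})$. For small $b$ it follows that $\|\Rb_t\|_b\le\kappa/2$ and that the rescaled non-principal entries of $\bDe^t$ stay below $\kappa$. Entry $(m,\vb_1)$ therefore stays nonnegative and reaches at least $\kappa\tau^\circ/2$ at time $t^\circ$.

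We claim that from $t^\circ$ on, $\|\bDe^t\|_b$ is attained at a principal entry and
\[
\|\bDe^t\|_b\ge\tfrac12\kappa\tau^\circ e^{0.9(\tau_t-\tau_{t^\circ})}.
\]
If this holds at time $t$, then $\|\mathbf E_t\|_b$ and $\|\Rb_t\|_b$ are both at most $0.01\|\bDe^t\|_b$, because $\tau^\circ$ is large and $b$ is small. The largest principal entry then grows in absolute value by a factor of at least $1+0.96\Delta\tau_t\ge e^{0.9\Delta\tau_t}$. The rescaled non-principal entries change by at most $0.02\Delta\tau_t\|\bDe^t\|_b$. This proves the claim. At $T_4$ it yields
\[
\|\bDe^{T_4}\|_\infty=\Omega(\kappa n^{0.72})=\Omega(n^{0.05}K/M)>1,
\]
which contradicts Lemma~\ref{lm:small}.

Consequently, every maximal chain in $\{\pm1\}^{n_1}$ contains at most $n^{1/3}+1$ safe vectors. A uniformly random maximal chain contains any given vector with probability at least $\binom{n_1}{\lfloor n_1/2\rfloor}^{-1}\ge2^{-n_1}\sqrt{n_1}$. So the fraction of safe vectors is at most $(n^{1/3}+1)/\sqrt{n_1}=O(K^{1/2}n^{-1/6})\le\delta$.
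\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
With probability at least $1-2\delta$, the events of Lemmas~\ref{lm:init} and~\ref{lm:conc} hold and the sample is not safe. Let $T\le T_4$ be the first time at which $\hat\bTh^T$ is not correct. Since $\tau_{T_*}\le M^{-7}$, all entries are $O(M^{-7})$ up to time $T_*$. Therefore $T>T_*$.

\noindent\textbf{The algorithm follows $\hat\bTh$.} We show by induction on $t\le T$ that $\mathcal H(t)$ holds and $D_t:=\|\tilde\bTh^t-\hat\bTh^t\|_b\le n^{-0.1}$. Assume this up to time $t<T$. Both matrices are small by Lemma~\ref{lm:small}, so Lemmas~\ref{lm:reduce} and~\ref{lm:linear} give
\[
D_{t+1}\le(1+1.1\Delta\tau_t)D_t+\eta_r\tO(1/n).
\]
Hence $D_{t+1}\le e^{1.1\tau_{T_4}}\tO(1/n)=\tO(n^{-0.12})\le n^{-0.1}$.

For $\mathcal H(t+1)$ we check \eqref{eq:pos}. Let $m\in\cM_k$ and $\vartheta=\la\hat\bth_m^t,\vb_k\ra$, and choose a sign $y_+$ with $y_+\vartheta=|\vartheta|$. On a type in cluster $k$, changing $y$ from $-y_+$ to $y_+$ with $\epsilon$ fixed raises the logits of $\cM_k$ by $2|\vartheta|$. By Lemma~\ref{lm:small}, it changes the other logits by $o(1/M)$. Since $\hat\bTh^t$ is correct, Lemma~\ref{lm:p}, \eqref{eq:partials} and \eqref{eq:own} give $p_m\ge0.9/M+|\vartheta|$ when $y=y_+$. On the rest of $\Omega_k$ we have $Q_m\ge0$.

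On a type with $k'=k$ we have $h_m\le b|\vartheta|+o(1/M)$, and at least $M-20M/K$ other logits are $o(1/M)$ in absolute value. Hence $p_m\le2/M+b|\vartheta|$ there. Altogether,
\[
K\,\hE[Q_m]\ge0.49\big(0.9/M+|\vartheta|\big)-1.02\,b^3\big(2/M+b|\vartheta|\big)\ge1/(3M).
\]
By Lemma~\ref{lm:reduce}, $A^t_{m,k}\ge1/(6KM^2)-\tO(n^{-0.1})\ge N^{-3}$. Lemmas~\ref{lm:explore} and~\ref{lm:cone} now give $\mathcal H(t+1)$.

\noindent\textbf{The router fails at time $T$.} The columns of $\hat\bTh^T$ agree within each $\cM_k$. So there is a type $(k,k',y,\epsilon)$ on which every logit in $\cM_k$ is more than $M^{-2}$ below the maximum. By Lemma~\ref{lm:reduce}, $\bTh^T=\hat\bTh^T+\tO(n^{-0.1})$. With probability at least $1/2$, the noise patches of a fresh example change all logits by $\tO(d^{-1/2})$. Both errors are $o(M^{-2})$, so a fresh example of this type is routed outside $\cM_k$ with probability at least $1/2$. The type has probability $1/(4K(K-1))$, which proves the theorem.
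\end{proof}

\end{document}
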